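# Minimax Sample Size in the Economics of Selection: A Proof by Comparing Slopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Economics of selection (EoS) procedures choose how much to sample by adding the price of the data to the expected loss from a wrong choice. For the comparison of a normal mean with a known standard, Chick, Li, and Hong (2026) show that the worst-case total cost outside an indifference zone is continuously differentiable and strictly convex in the sample size, and they find its minimizer in closed form. Their proof computes that cost on two ranges of sample sizes, differentiates each expression twice, and joins the pieces. We give a shorter, self-contained proof of the full theorem that never computes the worst-case cost and uses only first derivatives. One chain of inequalities gives both smoothness and strict convexity, with or without an indifference zone. One equation then gives both cases of the sample-size formula.

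**Key words:** ranking and selection; economics of selection; minimax sample size; indifference zone; envelope argument

## 1. Introduction

Ranking and selection (R&S) uses noisy observations to decide which of several alternatives has the highest mean. Observations are expensive, and so are mistakes. An economics of selection (EoS) procedure puts a price on each and minimizes the expected sum. A frequentist does not average that sum over a prior, and may instead guard against its largest value over the unknown means.

This criterion has a long history. Its use for choosing a sample size in normal selection problems goes back at least to Somerville (1954). For two alternatives with unrestricted means, the worst-case selection loss is well known to be about $0.17$ standard errors (see, e.g., Hu et al. 2024, Lemma 2.2). Harding and Kandasamy (2025) bound the sum of sampling cost and selection loss for sequential procedures with many alternatives.

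The closest work is Chick et al. (2026, Section 4.1). Their Theorem 2 solves the one-stage problem exactly for one normal alternative, a known standard, and an indifference zone (IZ) of any size $\delta\geq0$. The proof rests on two lemmas, which produce a piecewise formula for the worst-case cost, followed by a calculus study of the pieces and their junction. It is the only proof of the full statement that we know. (They cite an earlier one-stage analysis that we have not seen.)

We show that the piecewise study is unnecessary. At each fixed nonzero mean, the cost is visibly strictly convex in the sample size, and the least-favorable mean varies continuously with the sample size. These two facts trap every chord slope of the worst-case cost between two values of one continuous function.

The theorem is due to Chick et al., and our tools are classical. Comparing optimizers at two parameter values is the standard route to envelope theorems (Danskin 1967, Milgrom and Segal 2002), and its two-sided form is familiar from auction theory (Myerson 1981). We also use a textbook integral formula for Mills' ratio. Our contribution is the short proof that these ideas give here. No result from the cited works is assumed.

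Section 2 states the model and the theorem and explains the argument. Section 3 compares the two proofs. The Appendix gives the complete proof.

## 2. The One-Stage Minimax EoS Problem

We first fix notation, following Chick et al. (2026), and then turn to the optimal sample size.

### 2.1. One Unknown Mean and a Known Standard

An alternative with unknown mean $\theta$ is compared with a standard of value $0$. Its observations are independent and normal with known standard deviation $\sigma>0$, and each costs $c>0$. After $n$ observations, the sign of the sample mean determines the selection. An error costs $|\theta|$. With $\phi$ and $\Phi$ the standard normal density and distribution function, the expected total cost and its worst case for a given $\delta\geq0$ are

$$
R(n,\theta)=cn+|\theta|\,\Phi\!\left(-\frac{|\theta|\sqrt n}{\sigma}\right),
\qquad
J_\delta(n)=\sup_{|\theta|\geq\delta}R(n,\theta).
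\tag{1}
$$

These formulas are used for all real $n>0$.

Let $z^*\approx0.7518$ be the positive solution of $\Phi(-z)=z\phi(z)$. Its existence and uniqueness are part of our proof. Set

$$
f^*=z^*\Phi(-z^*)=(z^*)^2\phi(z^*),
\qquad
c_\delta=\frac{\delta^3}{2\sigma^2}\,\frac{\phi(z^*)}{z^*}.
$$

The Lambert function $W_0$ is the inverse of $w\mapsto we^w$ on $[0,\infty)$.

### 2.2. The Minimax Sample Size

**Theorem 1 (Minimax sample size; Chick et al. 2026, Theorem 2).** *Let $\sigma>0$, $c>0$, and $\delta\geq0$. Then $J_\delta$ has a continuous derivative on $(0,\infty)$, is strictly convex there, and attains its minimum only at*

$$
n^*=
\begin{cases}
\left(\dfrac{\sigma f^*}{2c}\right)^{2/3}, & c\geq c_\delta,\\[10pt]
\dfrac{\sigma^2}{\delta^2}\,W_0\!\left(\dfrac{\delta^6}{8\pi c^2\sigma^4}\right), & 0<c<c_\delta.
\end{cases}
\tag{2}
$$

*Over the positive integers, the minimum is attained at $\lfloor\bar n^*\rfloor$ or $\lceil\bar n^*\rceil$, where $\bar n^*=\max\{1,n^*\}$.*

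The proof is in Appendix A.1. Its central step, display (5), shows that the slope of $J_\delta$ can be computed with the least-favorable mean held fixed, and that this slope is strictly increasing.

It then remains to equate the price of an observation with its marginal benefit. In terms of a gap $\theta>0$ and its standardized value $z=\theta\sqrt n/\sigma$, that balance reads

$$
c=\frac{\theta^3}{2\sigma^2}\,\frac{\phi(z)}{z}.
\tag{3}
$$

The least-favorable pairs $(\theta,z)$ lie on the two edges of the quadrant $\{\theta\geq\delta,\ z\geq z^*\}$, and $c_\delta$ is the marginal benefit at its corner. Higher prices move the solution along one edge and lower prices move it along the other. This accounts for the two cases in (2), and it lets us write them as one.

**Corollary 2 (One formula for both cases).** *Let $\theta^*=\max\{\delta,\,(2c\sigma^2z^*/\phi(z^*))^{1/3}\}$. Then*

$$
n^*=\frac{\sigma^2}{(\theta^*)^2}\,W_0\!\left(\frac{(\theta^*)^6}{8\pi c^2\sigma^4}\right),
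$$

*and $R(n^*,\theta)\leq R(n^*,\theta^*)\leq R(n,\theta^*)$ for all $n>0$ and $|\theta|\geq\delta$.*

Appendix A.2 gives the proof. In words, a minimax analyst takes the same sample as an oracle who knows that the gap is $\theta^*$ but does not know which alternative is better.

To illustrate, take the values $\sigma=10^5$ and $\delta=2{,}000$ used by Chick et al., for which $c_\delta\approx0.16$. At $c=1$ the solution is on the edge $z=z^*$, with $\theta^*\approx3{,}684$ and $n^*\approx416.45$, in agreement with their calculation. At $c=1/8$ it is on the edge $\theta=\delta$, with $z\approx0.872$ and $n^*\approx1{,}903$.

## 3. Discussion

The two proofs identify the same least-favorable mean, and both end by solving a first-order condition. They differ in how they establish everything else.

| Task | Chick et al. (2026) | This paper |
|---|---|---|
| Show that $z\Phi(-z)$ has one peak | A second derivative on one interval and Mills' inequality on another | One factorization of the first derivative |
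| Evaluate $J_\delta$ | A two-branch formula with a breakpoint | Not needed |
| Prove smoothness and strict convexity | Two derivatives of each branch, matching of values and slopes, and a separate case for $\delta=0$ | The chain (5), for all $\delta\geq0$ |
| Find the minimizer | Divergence at $0$ and $\infty$, then a first-order condition for each branch | A direct solution of (3) |

The chain (5) uses no property of the least-favorable gap except that it is positive and continuous in $n$. It is therefore unaffected by the number of branches. Suppose, for example, that the modeler also imposes $|\theta|\leq\Delta$ for some $\Delta>\delta$. The least-favorable gap becomes $\min\{\Delta,\max\{\delta,\sigma z^*/\sqrt n\}\}$, and the worst-case cost gains a branch. The same chain, unchanged, shows that this cost is continuously differentiable and strictly convex.

## Appendix A: Mathematical Proofs

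### A.1. Section 2.2: The minimax sample size

**Proof of Theorem 1.** Since $R$ is even in $\theta$, take $\theta\geq0$, and write $z=\theta\sqrt n/\sigma$.

*Step 1: The least-favorable gap.* Using $\Phi(-z)=\int_0^\infty\phi(z+u)\,du$, we have

$$
\frac{\partial R}{\partial\theta}
=\Phi(-z)-z\phi(z)
=\phi(z)\left[\int_0^\infty e^{-zu-u^2/2}\,du-z\right].
$$

On $z\geq0$, the bracket decreases continuously and strictly from a positive value to $-\infty$. It therefore has exactly one zero $z^*>0$, where it changes sign from positive to negative. Hence the supremum in (1) is attained at

$$
\theta_n=\max\{\delta,\ \sigma z^*/\sqrt n\},
$$

which is positive and continuous in $n$.

*Step 2: Smoothness and strict convexity.* Write $R'=\partial R/\partial n$. For fixed $\theta>0$,

$$
R'(n,\theta)=c-\frac{\theta^3}{2\sigma^2}\,\frac{\phi(z)}{z}
\tag{4}
$$

is strictly increasing in $n$, because $\phi(z)$ and $1/z$ are positive and strictly decreasing for $z>0$. So for $0<m<n$,

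$$
R'(m,\theta_m)
<\frac{R(n,\theta_m)-R(m,\theta_m)}{n-m}
\leq\frac{J_\delta(n)-J_\delta(m)}{n-m}
\leq\frac{R(n,\theta_n)-R(m,\theta_n)}{n-m}
<R'(n,\theta_n).
\tag{5}
$$

The outer inequalities follow from the mean value theorem. The inner ones hold because $J_\delta\geq R(\cdot,\theta_t)$ with equality at $t$, for $t=m$ and for $t=n$.

The function $t\mapsto R'(t,\theta_t)$ is continuous. Letting either of $m,n$ tend to the other in (5) thus gives

$$
J_\delta'(n)=R'(n,\theta_n)\qquad\text{for all }n>0.
$$

This derivative is continuous, and by (5) it is strictly increasing. Hence $J_\delta$ is continuously differentiable and strictly convex.

*Step 3: The zero of the derivative.* We choose a positive pair $(\theta,z)$ that solves (3). The right side of (3) equals $c_\delta$ at $(\delta,z^*)$.

- If $c\geq c_\delta$, keep $z=z^*$. The right side grows without bound in $\theta$, so some $\theta\geq\delta$ solves (3). It is positive because $c>0$.
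- If $c<c_\delta$, then $\delta>0$, and we keep $\theta=\delta$. The right side falls to $0$ as $z\to\infty$, so some $z>z^*$ solves (3).

Put $n^*=(\sigma z/\theta)^2$. In both cases $\theta_{n^*}=\max\{\delta,\theta z^*/z\}=\theta$, so (3) and (4) give $J_\delta'(n^*)=0$. Therefore $J_\delta$ strictly decreases on $(0,n^*]$ and strictly increases on $[n^*,\infty)$. This proves that $n^*$ is the unique minimizer, and it proves the claim about integers.

To obtain (2), rewrite (3) in two ways, first by substituting $\theta=\sigma z/\sqrt{n^*}$ and then by squaring:

$$
(n^*)^{3/2}=\frac{\sigma z^2\phi(z)}{2c},
\qquad\qquad
z^2e^{z^2}=\frac{\theta^6}{8\pi c^2\sigma^4}.
\tag{6}
$$

With $z=z^*$, the first identity is the first line of (2). With $\theta=\delta$ and $n^*=\sigma^2z^2/\delta^2$, the second identity is the second line. $\square$

### A.2. Section 2.2: One formula for both cases

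**Proof of Corollary 2.** The cube root in the definition of $\theta^*$ solves (3) when $z=z^*$, and it is at least $\delta$ exactly when $c\geq c_\delta$. So $\theta^*$ is the gap chosen in Step 3, and the second identity in (6) gives the formula. The first inequality holds because $\theta^*=\theta_{n^*}$. The second holds because $R(\cdot,\theta^*)$ is convex and $R'(n^*,\theta^*)=0$. $\square$
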